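\documentclass[a4paper,UKenglish,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\runningtitle}[1]{\medskip\noindent\textbf{\boldmath #1:}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mthm}{\textsc{Max Team H-matching}}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\chg}{chg}
\DeclareMathOperator{\reach}{reach}

\title{Hierarchical b-Matching with Teams:\\
Delta-Matroid Constraints beyond the Coverable Case}
\author{Claude}
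\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical $b$-matching, edges are chosen subject to bounds on the total degree of every
set in a laminar family of vertex sets. We study the extension in which there are also
\emph{teams}: hyperedges, each with an explicit list of the subsets that it may contribute,
the empty set among them. The goal is to maximize the total degree.
Suppose that all listed subsets have at most three elements, while the teams have any size.
We show that the problem is then polynomial if every list is a delta-matroid.
Any fixed list that is not a delta-matroid makes it NP-hard.

The algorithm comes from a new tractable case of the Boolean edge constraint satisfaction problem.
Kazda, Kolmogorov and Rol\'inek solved this problem for even delta-matroids, and more generally
for efficiently coverable ones. We add the delta-matroids for which one can compute, for each
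parity, an even delta-matroid that contains their sets of that parity and stays within Hamming
distance one of them. These include every delta-matroid whose set sizes differ by at most three,
and every delta-matroid that dominates the cube. Some of them are not coverable.
The main tool is a parity rigidity theorem that holds for all delta-matroids.
We do not obtain a polynomial-time algorithm for all delta-matroids.
\end{abstract}

\section{Introduction}\label{sec:intro}
The maximum matching problem was solved by Edmonds \cite{Edmonds65}, and its extension to degree
bounds written in binary is polynomial as well, see e.g.\ \cite{Anstee87}.
Emek, Kutten, Shalom and Zaks \cite{EKSZ19} introduced \emph{hierarchical $b$-matchings}, in which
the degree sum of every set in a laminar family is bounded, and gave a polynomial-time algorithm
for the maximum cardinality version. The weighted version was later solved by Madarasi
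\cite{Madarasi21}. In all these problems an edge is used by both of its endpoints or by neither.

A natural question is which richer local rules keep matching tractable.
Classical examples are the packing of edges and triangles \cite{CHP82} and general factors
\cite{Cornuejols88}. Feder \cite{Feder01} formulated the question as the \emph{Boolean edge
constraint satisfaction problem} (edge CSP), in which every variable occurs in two constraints.
He showed that, in the presence of constants, a hard constraint language remains hard under this
restriction unless all its relations are delta-matroids.
Polynomial-time algorithms were then found for several classes of delta-matroids
\cite{Feder01,DF03,GIM03,FF06}. Kazda, Kolmogorov and Rol\'inek \cite{KKR} solved the case of
\emph{even} delta-matroids given by lists, a result that has been applied to restricted matchings
\cite{IKT23}. They extended it to \emph{efficiently coverable} delta-matroids, which is the largest
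tractable class of listed delta-matroids that we know of in the literature.
They also showed that some delta-matroids are not coverable.

In this work we go beyond the coverable case.
A cover replaces a delta-matroid $D$ by an even one, at the price of adding sets that are not in
$D$. In \cite{KKR} an added set is permitted only if an augmenting walk that tries to enter it can
stop successfully instead. This is a condition on the two sets that lie between the added set and
the current one. Our condition is different: every added set is at Hamming distance one from
\emph{some} set of $D$. A solution that uses many added sets is then far from feasible, since each
of them leaves one variable inconsistent. However, each of them also changes the parity of one
constraint. Our main observation (Theorem~\ref{thm:rigidity}) is that these two effects cancel.
If every variable can be made the only inconsistent one, then an assignment with no more
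inconsistencies than parity changes can be turned into a solution.

We obtain a polynomial-time algorithm for edge CSP whenever each constraint has efficiently
computable covers of one of the two kinds (Theorem~\ref{thm:network}).
In particular, each constraint may be any of the following (Lemma~\ref{lem:covers}):
\begin{itemize}
\item a delta-matroid whose largest and smallest sets differ in size by at most three;
\item a delta-matroid such that every set is within distance one of one of its sets.
\end{itemize}
The ground sets are not bounded. As a by-product, all delta-matroids on at most five elements
are included.

We apply this result to hierarchical $b$-matchings, as in the following scenario.
In \cite{EKSZ19}, pairs of researchers meet subject to the travel budgets of individuals, groups
and departments. Now let there also be teams, each with a rule that says who may attend its
meeting. For instance, members attend in pairs, a host may join them or come alone, and certain
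members may come without a partner provided that the host attends.
This rule is a delta-matroid, and it is not coverable (Example~\ref{ex:host}).
We show that total attendance can be maximized in polynomial time for all the rules above, with
budgets and ordinary edge capacities in binary (Theorem~\ref{thm:poly}).
For meetings of at most three people this gives a complete classification of the rules
(Corollary~\ref{cor:dichotomy}).

Several ingredients are due to others. Guessing the one constraint that changes parity, and
calling an algorithm for the even case, is the scheme of \cite{KKR}; it has forerunners in
\cite{Cornuejols88,FF06}. Walking from one assignment toward another is the standard argument for
compositions of delta-matroids \cite{BC95}. Keeping a list of near-solutions is in the spirit of
Lov\'asz \cite{Lovasz97}. The covers for delta-matroids of small width are Higgs lifts \cite{BCN21}.

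Section~\ref{sec:prelim} contains the definitions and the results that we quote.
Sections~\ref{sec:rigidity}--\ref{sec:covers} treat edge CSP.
Section~\ref{sec:pseudo} derives a pseudo-polynomial algorithm for teams, and
Section~\ref{sec:poly} makes it polynomial.
Section~\ref{sec:summary} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\runningtitle{Sets}
We write $X\sd Y$ for the symmetric difference, and $X\oplus p$ for $X\sd\set{p}$.
The \emph{distance} between $X$ and $Y$ is $\abs{X\sd Y}$, and the \emph{parity} of $X$ is that of
$\abs{X}$. A family $\cl$ of subsets of $V$ is \emph{laminar} if any two of its sets are disjoint
or nested. We assume that $\abs{V}\ge2$ and that $\cl$ contains $V$ and all singletons, so that it
forms a rooted tree.

\runningtitle{Delta-matroids}
A non-empty family $D$ of subsets of a finite set is a \emph{delta-matroid} if it satisfies the
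\emph{exchange axiom}: for all $X,Y\in D$ and $p\in X\sd Y$ there is $q\in X\sd Y$, possibly $q=p$,
with $X\sd\set{p,q}\in D$. It is \emph{even} if all its sets have the same parity; then $q\ne p$.
Its \emph{width} is the difference between the largest and the smallest size of its sets.
Three standard operations preserve the exchange axiom: taking a non-empty \emph{face}
(fixing some elements to be in or out), taking a \emph{projection} (intersecting all sets with a
fixed set), and \emph{twisting} (replacing every $X$ by $X\sd Z$ for a fixed $Z$).
Faces and twists of even delta-matroids are even.
Delta-matroids are always given by the lists of their sets.

\begin{lemma}[Bouchet \cite{Bouchet89}, see also \cite{BCN21}]\label{lem:bouchet}
The smallest sets of a delta-matroid $D$ are the bases of a matroid $D_{\min}$, and the largest
sets are the bases of a matroid $D_{\max}$. Every set of $D$ is spanning in $D_{\min}$ and
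independent in $D_{\max}$. Moreover, $D_{\min}$ is a quotient of $D_{\max}$, that is, every circuit
of $D_{\max}$ is a union of circuits of $D_{\min}$.
\end{lemma}

\runningtitle{Networks}
A \emph{network} $\cN$ is a loopless multigraph, whose vertices and edges we call \emph{nodes} and
\emph{wires}. Every wire has two \emph{ports}, one at each end. Every node $v$ has a delta-matroid
$D_v$ on its ports. A \emph{state} is a set $X$ of ports whose part $X_v$ at each node $v$ belongs
to $D_v$. A wire is a \emph{defect} of $X$ if exactly one of its ports is in $X$, and $\dft(X)$ is
the number of defects. A state without defects is \emph{exact}.
Edge CSP with delta-matroid constraints asks whether a network has an exact state.
For two states $X,S$, let $\chg(X,S)$ be the number of nodes $v$ at which $X_v$ and $S_v$ have
different parities.

\begin{theorem}[{Kazda, Kolmogorov and Rol\'inek \cite[Theorem 21]{KKR}}]\label{thm:kkr}
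If all the $D_v$ are even, a state with the fewest defects can be found in polynomial time.
\end{theorem}

Let $X,Y$ be states. Suppose that a defect $e$ of $X$ has a port $p\in X\sd Y$, at a node $v$.
A \emph{step from $X$ toward $Y$} is then defined as follows.
\begin{itemize}
\item If $X_v\oplus p\in D_v$, we pass to $X\oplus p$. This step is an \emph{ending}.
\item Otherwise the exchange axiom gives $q\in X_v\sd Y_v$, $q\ne p$, with
$X_v\oplus p\oplus q\in D_v$, and we pass to $X\oplus p\oplus q$. This step is a \emph{move}.
\end{itemize}
Either step removes the defect $e$ and decreases the distance to $Y$.
An ending changes no other wire, and it changes the parity at $v$ only.
A move changes no parity, and it creates or removes a defect on the wire of $q$.
So no step increases the number of defects.
If no step is possible, then $X$ and $Y$ agree on both ports of every defect of $X$.

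\runningtitle{Team H-matchings}
A \emph{team} is a set $\tau\subseteq V$ together with a \emph{rule}, which is a family $D_\tau$ of
subsets of $\tau$ containing $\emptyset$. Let $G$ be a graph on $V$ with edge capacities $c$.
A \emph{team H-matching} consists of an integer $0\le x_e\le c_e$ for every edge $e$ and a set
$X_\tau\in D_\tau$ for every team $\tau$, such that $d(L)\le b_L$ for all $L\in\cl$. Here
\[
d(v)=\sum_{e\ni v}x_e+\abs{\set{\tau: v\in X_\tau}},\qquad d(L)=\sum_{v\in L}d(v).
\]
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\mthm\\
\textbf{Input:} A graph $G$ on $V$, a laminar family $\cl$, non-negative integer vectors $b$ and
$c$ in binary, and a list of teams with their rules.\\
\textbf{Output:} A team H-matching that maximizes $d(V)$.
\end{minipage}}
\end{center}
Without teams this is the problem of \cite{EKSZ19}. A team that may meet several times is listed
several times.

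\section{Hierarchical b-Matching with Teams}\label{sec:main}
We first prove the rigidity theorem, and use it to solve networks whose nodes have suitable covers.
We then construct such covers. Finally we reduce {\mthm} to networks, first for small capacities
and then for arbitrary ones.

\subsection{Parity rigidity}\label{sec:rigidity}
A \emph{witness} for a wire $e$ is a state whose only defect is $e$.
The following theorem makes no assumption on the delta-matroids.

\begin{theorem}\label{thm:rigidity}
Suppose that we are given a witness $S^e$ for every wire $e$ of a network, and let $S$ be one of
them. From any state $X$ with $\dft(X)\le\chg(X,S)$ we can compute an exact state in polynomial
time.
\end{theorem}

Thus, if there is no exact state and every wire has a witness, then all witnesses have the same
parity at every node, and every parity change costs an additional defect.

\begin{proof}
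We stop as soon as we meet an exact state. Call two states $A,B$ \emph{twins} if both have exactly
one defect, it is the same wire, they agree on its ports, and $\chg(A,B)\ge1$.
For twins, $Q=A\sd B$ is non-empty. It consists of both ports of each wire in some set of wires,
and this set does not contain the common defect.

\emph{Finding twins.} Take steps from $X$ toward $S$ as long as possible.
A move does not increase $\dft(X)$ and leaves $\chg(X,S)$ unchanged.
An ending decreases $\dft(X)$ by one and decreases $\chg(X,S)$ by at most one.
So the inequality $\dft(X)\le\chg(X,S)$ is maintained.
At the end $X$ agrees with $S$ on all its defects. Hence $X$ is exact, or $X$ and $S$ are twins.

It remains to show that from twins $A,B$ we can compute an exact state, or twins at a smaller
distance. Since twins are distinct, the distance can decrease only polynomially many times.

\emph{Entering $Q$.} Suppose first that there is a state $A'=A\oplus p\oplus q$, where $p$ is a port
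of the defect of $A$, and $q\in Q$ is at the same node.
Then $A'$ has the parities of $A$, its only defect is the wire of $q$, and
$\abs{A'\sd B}=\abs{Q}$. The other port of that wire is in $A'\sd B$, so at least one step from $A'$
toward $B$ is possible. Take steps toward $B$ as long as possible.
An ending gives an exact state. If all steps are moves, we arrive at a state $A''$ that has the
parities of $A$ and one defect, on which it agrees with $B$.
So $A''$ and $B$ are twins, at a distance smaller than $\abs{Q}$.
The same argument applies with $A$ and $B$ interchanged.

\emph{Reaching $Q$.} In general, fix a wire $e$ whose ports are in $Q$. The defect of $A$ is not
$e$, so it is not a defect of $S^e$, and we can take a step from $A$ toward $S^e$.
An ending gives an exact state, so let the step be a move to $A'=A\oplus p\oplus q$, at a node $v$.
If $q\in Q$, we are in the previous case.

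Otherwise $B\sd A'=Q\cup\set{p,q}$. Apply the exchange axiom to $B_v$, $A'_v$ and $p$.
There are three possible outcomes.
\begin{itemize}
\item $B\oplus p$ is a state. Then it is exact.
\item $B\oplus p\oplus q'$ is a state for some $q'\in Q$. Then we are in the previous case, with
$A$ and $B$ interchanged.
\item $B'=B\oplus p\oplus q$ is a state. Then $A'$ and $B'$ are twins with the same difference $Q$,
and $A'$ is closer to $S^e$ than $A$ is.
\end{itemize}
In the last case we continue with $A',B'$ and the same wire $e$.
The distance to $S^e$ decreases each time, so one of the other cases occurs after at most
$\abs{A\sd S^e}$ repetitions.
\end{proof}

\subsection{An algorithm for networks}\label{sec:network}
For a delta-matroid $D$ and $\alpha\in D$, let $\reach(D,\alpha)$ be the smallest family that
contains $\alpha$ and is closed under moves. That is, if it contains $\beta$, and $p\neq q$ satisfy
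$\beta\oplus p\notin D$ and $\beta\oplus p\oplus q\in D$, then it contains $\beta\oplus p\oplus q$.
All its sets belong to $D$ and have the parity of $\alpha$.

\begin{definition}\label{def:cover}
A \emph{cover} of $(D,\alpha)$ is an even delta-matroid $M\supseteq\reach(D,\alpha)$ on the same
ground set.
\begin{itemize}
\item It is \emph{guarded} if $\beta\in\reach(D,\alpha)$ and $\beta\oplus p\oplus q\in M\setminus D$
imply that $\beta\oplus p$ and $\beta\oplus q$ are both in $D$.
\item It is \emph{close} if every set of $M$ is within distance one of some set of $D$.
\end{itemize}
A class of delta-matroids \emph{has efficient covers} if a polynomial-time algorithm, given $D$ in
the class and $\alpha\in D$, lists a cover that is guarded or close and says which of the two it is.
\end{definition}

A delta-matroid is coverable in the sense of \cite[Definition 10]{KKR} exactly when it has a guarded
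cover for every $\alpha$. An even delta-matroid is a cover of itself, of both kinds.

Let $S$ be a state with a single defect, and fix a guarded or close cover $M_v$ of $(D_v,S_v)$ for
every node $v$. The algorithm grows a set $W$ of wires, which initially contains only the defect of
$S$. Denote by $P$ the set of ports of the wires in $W$. We maintain the following invariant, which
initially holds with the witness $S$.
\begin{itemize}
\item[$(*)$] For every $e\in W$ we know a witness $S^e$ that agrees with $S$ outside $P$ and
satisfies $S^e_v\in\reach(D_v,S_v)$ for all $v$.
\end{itemize}

For a node $w$ and a set $t\in D_w$, let $\cN(W,w,t)$ be the following network on the wires $W$.
The node $w$ has the single set $t\cap P$. Every other node $v$ has the face of $M_v$ in which the
ports outside $P$ are fixed as in $S$. All these delta-matroids are even, so
Theorem~\ref{thm:kkr} applies to $\cN(W,w,t)$.

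\begin{lemma}\label{lem:complete}
If $\cN$ has an exact state, then so does $\cN(W,w,t)$ for some $w$ and $t$.
\end{lemma}
\begin{proof}
Take steps from $S$ toward an exact state of $\cN$. Stop after the first step that is an ending or
flips a port outside $P$. Such a step occurs, because moves alone keep exactly one defect and cannot
go on forever. Let this step take place at the node $w$, and let $X$ be the resulting state.
No wire of $W$ is a defect of $X$. At each node $v\ne w$ only moves within $P$ were made, so $X_v$
lies in $\reach(D_v,S_v)\subseteq M_v$ and agrees with $S_v$ outside $P$.
Hence $X\cap P$ is an exact state of $\cN(W,w,X_w)$.
\end{proof}

The next lemma is where close covers and rigidity are used.

\begin{lemma}\label{lem:sound}
Assume $(*)$. From an exact state of $\cN(W,w,t)$ we can compute in polynomial time either an exact
state of $\cN$, or a witness for a wire outside $W$ with which $(*)$ continues to hold.
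\end{lemma}
\begin{proof}
Call a node $v\neq w$ guarded or close according to the kind of $M_v$.
Define an auxiliary network $\cN'$ on the wires $W$ as follows.
\begin{itemize}
\item The node $w$ has the projection of $D_w$ to its ports in $P$.
\item A guarded node $v$ has the same face of $M_v$ as in $\cN(W,w,t)$.
\item A close node $v$ has the face of $D_v$ in which the ports outside $P$ are fixed as in $S$.
\end{itemize}
By $(*)$, the sets $S^e\cap P$ are witnesses for all the wires of $\cN'$.

\emph{An exact state of $\cN'$.} Let $Z$ be the given exact state, and extend each $Z_v$, $v\ne w$,
outside $P$ as in $S$. Consider a close node $v$ with $Z_v\notin D_v$.
There is a port $p$ with $Z_v\oplus p\in D_v$, and we claim that $p$ can be chosen in $P$.
Indeed, if $p\notin P$, apply the exchange axiom to $Z_v\oplus p$, $S_v$ and $p$.
As $Z_v\notin D_v$, it gives $Z_v\oplus q\in D_v$ for some $q\in Z_v\sd S_v\subseteq P$.

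Flip one such port at each of these nodes, say $j$ nodes in all, and restrict to $P$ again.
The result is a state $X$ of $\cN'$ with $\dft(X)\le j$.
At each of the $j$ nodes, $Z_v$ had the parity of $S_v$, because both are in the even delta-matroid
$M_v$. Hence $\chg(X,S\cap P)\ge j$. Theorem~\ref{thm:rigidity} now yields an exact state of $\cN'$.

Extend this state to a set $Y$ of ports of $\cN$. At $w$ use a set of $D_w$ with the given
projection, and at the other nodes follow $S$ outside $P$.
Then $Y_v\in M_v$ at guarded nodes, $Y_v\in D_v$ at all other nodes, and no wire of $W$ is a defect
of $Y$.

\emph{Returning to $\cN$.} We walk from $S$ toward $Y$. The current state $U$ of $\cN$ will have a
single defect, lying in $W$. It will also agree with $S$ outside $P$ and satisfy
$U_v\in\reach(D_v,S_v)$ for all $v$. The defect has a port $p\in U\sd Y$, at some node $v$.
If $U_v\oplus p\in D_v$, then $U\oplus p$ is exact and we are done.

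Otherwise there is $q\in U_v\sd Y_v$, $q\neq p$, with $U_v\oplus p\oplus q\in D_v$.
At $w$ and at close nodes this is the exchange axiom of $D_v$.
At a guarded node the exchange axiom of $M_v$ gives such a set in $M_v$, and it belongs to $D_v$
because $M_v$ is guarded and $U_v\oplus p\notin D_v$.
Make this move. If $q\notin P$, we have the required witness for the wire of $q$.
If $q\in P$, we continue. The distance to $Y$ decreases with every move, so the walk terminates.
\end{proof}

\begin{algorithm}[!ht]
\caption{\textsc{RemoveDefect}}\label{alg:remove}
\begin{algorithmic}[1]
\Require A network $\cN$, a state $S$ with one defect $e$, and covers $M_v$ of $(D_v,S_v)$.
\Ensure An exact state of $\cN$, or the answer that there is none.
\State $W\gets\set{e}$.
\While{Theorem~\ref{thm:kkr} finds an exact state of $\cN(W,w,t)$ for some $w$ and $t\in D_w$}
\State Apply Lemma~\ref{lem:sound} to this state.
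\State If the result is an exact state of $\cN$, \Return it.
\State Store the new witness and add its defect to $W$.
\EndWhile
\State \Return ``no exact state''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:network}
For every class of delta-matroids that has efficient covers, a state with the fewest defects can be
found in polynomial time in networks over that class.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:remove} is correct by Lemmas~\ref{lem:complete} and~\ref{lem:sound}.
It has at most one iteration per wire, and each iteration makes at most $\sum_w\abs{D_w}$ calls to
Theorem~\ref{thm:kkr}. So it runs in polynomial time.

Now let $X$ be any state, and suppose that some state has fewer defects.
Among those states choose $Y$ closest to $X$. No step from $Y$ toward $X$ is possible, since steps
do not increase the number of defects. So the defects of $Y$ form a proper subset of those of $X$.

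For each defect $e$ of $X$, form a network $\cN_e$ by subdividing every other defect with a new node
that allows all four subsets of its two ports. Such a node has a close cover, namely its two sets of
the required parity. The state $X$ extends to a state of $\cN_e$ with a single defect.
The exact states of $\cN_e$ correspond to the states of $\cN$ whose defects are defects of $X$ other
than $e$. Running Algorithm~\ref{alg:remove} on every $\cN_e$ therefore improves $X$ or proves it
optimal. We start with an arbitrary state and repeat this at most once per wire.
\end{proof}

\subsection{Delta-matroids with close covers}\label{sec:covers}
A delta-matroid $D$ \emph{dominates the cube} if every subset of its ground set is within distance
one of a set of $D$.

\begin{lemma}\label{lem:covers}
Let $D$ be a delta-matroid that
\begin{enumerate}
\item[i)] has width at most three, or
\item[ii)] dominates the cube, or
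\item[iii)] has a ground set of at most five elements.
\end{enumerate}
Then a close cover of $(D,\alpha)$ can be listed in polynomial time for every $\alpha\in D$.
\end{lemma}
\begin{proof}
Let $k$ be the size of the ground set. There are at most $(k+1)\abs{D}$ sets within distance one of
$D$, and we can list them.

i) Let $H$ be the family of sets that are spanning in $D_{\min}$ and independent in $D_{\max}$.
By Lemma~\ref{lem:bouchet}, $D\subseteq H$. Every $X\in H$ lies between a smallest and a largest set
of $D$. Their sizes differ by at most three, so $X$ is within distance one of one of them.
In particular $H$ can be listed.

Let $M$ consist of the sets of $H$ that have the parity of $\alpha$.
It remains to check the exchange axiom for $X,Y\in M$ and $p\in X\sd Y$.
Complementing all sets of $D$ complements those of $H$, so we may assume $p\in Y\setminus X$.

Suppose that $X\oplus p$ is dependent in $D_{\max}$, and let $C$ be its unique circuit.
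Choose $q\in C\setminus Y$. Then $X\oplus p\oplus q$ is independent in $D_{\max}$.
It is spanning in $D_{\min}$, because $q$ lies in a circuit of $D_{\min}$ contained in $C$.

Suppose now that $Z=X\oplus p$ is independent in $D_{\max}$, so that $Z\in H$. By parity,
$\abs{Z}\ne\abs{Y}$. If $\abs{Z}<\abs{Y}$, some $q\in Y\setminus Z$ can be added to $Z$ keeping it
independent in $D_{\max}$. If $\abs{Z}>\abs{Y}$, some $q\in Z\setminus Y$ can be removed from $Z$
keeping it spanning in $D_{\min}$.
In all cases $q\in X\sd Y$, $q\ne p$, and $X\oplus p\oplus q\in M$.

ii) Take all sets that have the parity of $\alpha$.

iii) If $D$ does not dominate the cube, some set $Z$ has distance at least two from all sets of $D$.
After twisting by $Z$, all sets have sizes between $2$ and $5$. Apply i) and twist back.
\end{proof}

These delta-matroids need not be coverable, even when all their sets have at most three elements.

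\begin{example}\label{ex:host}
Let $R$ be a set of members, let $A\subseteq R$, and let $h\notin R$ be a host. Put
\[
D=\set{X,\ X\cup\set{h} : X\subseteq R,\ \abs{X}\in\set{0,2}}\ \cup\ \set{\set{a,h}:a\in A}.
\]
We check the exchange axiom for $F,F'\in D$ and $p\in F\sd F'$.
If $F=\set{a,h}$, then any member can be flipped alone, and $h$ can be flipped together with any
member. Such a member exists in $F\sd F'$ when $h\notin F'$.
Otherwise $F$ has zero or two members, and $h$ can be flipped alone.
Let $p$ be a member. If it is the only member in $F\sd F'$, then $F'$ itself is the required set.
If not, a second member of $F\sd F'$ can be chosen so that zero or two members remain.
So $D$ is a delta-matroid, and its width is at most three.

Now let $1,2\in R\setminus A$ and $3\in A$, and put $\alpha=\set{1,2}$.
The moves $\set{1,2}\to\set{1,3}\to\set{3,h}$ show that every cover of $(D,\alpha)$ contains
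$\set{3,h}$. By the exchange axiom it contains $\alpha\oplus h\oplus q$ for some $q\in\set{1,2,3}$.
Neither this set nor $\alpha\oplus q$ belongs to $D$. So no cover of $(D,\alpha)$ is guarded.
\end{example}

\subsection{A pseudo-polynomial algorithm}\label{sec:pseudo}
We return to {\mthm}. The hierarchy is expressed by a network of even nodes, much as it is expressed
by the representing graph of \cite{EKSZ19}.

\begin{lemma}\label{lem:pseudo}
If the rules belong to a class of delta-matroids that has efficient covers, then {\mthm} can be
solved in time polynomial in the input size and $\sum_e c_e$.
\end{lemma}
\begin{proof}
Replace each edge $uv$ by $c_{uv}$ teams with the even rule $\set{\emptyset,\set{u,v}}$.
Let $T$ be the total size of all teams. We may assume that $b_L\le T$ for all $L$.
For each $K\in\set{1,\dots,b_V}$ we test whether some team H-matching has $d(V)=K$.

Every team $\tau$ becomes a node with the delta-matroid $D_\tau$, and every $L\in\cl$ becomes a
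\emph{junction}. The port of $\tau$ that corresponds to $v\in\tau$ is wired to the junction of
$\set{v}$. For $L\ne V$, exactly $b_L$ wires lead from the junction of $L$ to that of its parent.

A junction has one node for each incoming wire and one for each outgoing wire, and a complete
bipartite graph of \emph{inner} wires between these two groups.
Each of its nodes allows the empty set, and the sets that consist of its non-inner port and one
inner port. The junction of $V$ has no outgoing wires. It has $K$ nodes in their place, each of
which requires exactly one inner port. (If it has no incoming wires, the optimum is $0$.)
These families are twists of matroids of rank one, so they are even delta-matroids.

In an exact state, the chosen inner wires of a junction match its chosen incoming wires to its
chosen outgoing wires. By induction on the tree, $d(L)$ wires are chosen out of the junction of
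$L\ne V$, and $d(V)=K$. So the sets chosen at the teams respect all the bounds.
Conversely, every team H-matching with $d(V)=K$ extends to an exact state.
The network has polynomial size, and Theorem~\ref{thm:network} applies.
\end{proof}

\subsection{Polynomial-time algorithm}\label{sec:poly}
To remove the dependence on the capacities we start from a nearly optimal solution, as in
\cite{Anstee87,EKSZ19}. Here that solution is an optimum of the instance without teams.
Let $T$ now denote the total size of the teams in the input.

\begin{lemma}\label{lem:proximity}
Let $x^*$ be an optimal solution of the instance without teams. Then the instance with teams has an
optimal solution with $\abs{x_e-x^*_e}\le 2T$ for every edge $e$.
\end{lemma}
\begin{proof}
Describe a solution by the vector $(x,z,d)$, where $z_v$ is the number of teams $\tau$ with
$v\in X_\tau$, and $d_L=d(L)$. It satisfies one linear equation for each set of $\cl$:
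\[
d_{\set{v}}-\sum_{e\ni v}x_e-z_v=0,\qquad
d_L-\sum_{L'\text{ child of }L}d_{L'}=0 .
\]
Every variable occurs in one or two equations, with coefficients $\pm1$.

Call a non-zero integer solution $g$ of these equations \emph{elementary} if it is not the sum of
two non-zero integer solutions in the same closed orthant.
We recall why its entries have absolute value at most two.
Make $\abs{g_j}$ copies of each variable $j$, and in every equation pair the copies that contribute
$+1$ with those that contribute $-1$. This arranges the copies in paths and cycles, each of which is
a solution. So there is only one path or cycle.
A variable that occurs in one equation can appear only at the ends of a path.
If a variable that occurs in two equations appears three times, it is traversed twice in the same
direction. The segment from one of these traversals up to, and excluding, the next is then a solution
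that can be split off, a contradiction.

Let $(x,z,d)$ be optimal. Write $(x,z,d)-(x^*,0,d^*)$ as a sum of elementary solutions in its own
orthant. As $\sum_v z_v\le T$, at most $T$ of them have a non-zero $z$-part.
Let $g$ be the sum of the others. Both $(x^*,0,d^*)+g$ and $(x,z,d)-g$ lie coordinatewise between
the two solutions, so they respect all the bounds.
The first uses no teams, so the $d_V$-entry of $g$ is not positive.
Hence the second is optimal, with the same sets $X_\tau$ as before.
It differs from $(x^*,0,d^*)$ by at most $T$ elementary solutions.
\end{proof}

\begin{theorem}\label{thm:poly}
If the rules belong to a class of delta-matroids that has efficient covers, then {\mthm} can be
solved in polynomial time. This holds in particular if each rule is even, has width at most three,
dominates the cube, or has at most five elements in its ground set.
\end{theorem}
\begin{proof}
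An optimal solution $x^*$ without teams can be found in polynomial time \cite{EKSZ19,Madarasi21}.
Fix $\ell_e=\max\set{0,x^*_e-2T}$ copies of each edge $e$, and subtract their degrees from the
bounds $b_L$. These stay non-negative because $\ell\le x^*$.
Replace $c_e$ by $\min\set{c_e-\ell_e,4T}$.
By Lemma~\ref{lem:proximity}, an optimum of the remaining instance together with the fixed copies is
optimal. Lemma~\ref{lem:pseudo} finds it in polynomial time.
The last statement follows from Lemma~\ref{lem:covers}.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\Gamma$ be a finite set of rules, all of whose sets have at most three elements.
If every rule in $\Gamma$ is a delta-matroid, then {\mthm} with rules from $\Gamma$ is solvable in
polynomial time. Otherwise it is NP-hard.
\end{corollary}
\begin{proof}
The first statement is a case of Theorem~\ref{thm:poly}.
For the second, let $R\in\Gamma$ not be a delta-matroid.
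Feder \cite{Feder01} proved (see \cite[Theorem 7]{KKR}) that edge CSP is NP-hard for every language
that contains both constants, has an NP-hard unrestricted CSP, and contains a relation that is not a
delta-matroid. We apply this to the language formed by $R$, the two constants, and the one-in-three
relation, whose CSP is NP-hard \cite{Schaefer78}.

Given an instance, create a vertex for each occurrence of a variable in a constraint, and join the
two occurrences of each variable by an edge. This edge is used when the variable has value $0$.
An $R$-constraint becomes a team with rule $R$ on its occurrences.
For a one-in-three constraint, and for the constant $1$, add a new vertex adjacent to its
occurrences. For the constant $0$ add nothing.
Let $\cl$ consist of $V$ and the singletons, with $b_V=\abs{V}$, and let all other bounds and all
capacities be $1$. The instance is satisfiable if and only if some team H-matching has
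$d(V)=\abs{V}$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:summary}
We extended hierarchical $b$-matching to teams with local rules, and classified the rules under
which at most three people attend a meeting.
The algorithm rests on a property of all delta-matroid networks: once every wire has a witness, a
parity change that costs no additional defect leads to a solution.
This property allowed us to use even relaxations that the guarded covers of \cite{KKR} exclude.

Our result falls short of a polynomial-time algorithm for all delta-matroids.
The only missing ingredient of our proof is the cover. Theorem~\ref{thm:network} also applies to a
rule that is presented as a small network of nodes with efficient covers, and we do not know whether
every delta-matroid has such a presentation. Width four is the first case that
Lemma~\ref{lem:covers} does not reach.

A second question concerns weights on the sets chosen by the teams, since the proof of
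Theorem~\ref{thm:rigidity} does not control costs.
Finally, Emek et al.\ \cite{EKSZ19} asked about bounds on the number of edges that leave each set of
the hierarchy. That problem is integral multicommodity flow in a tree, which is already hard to
approximate arbitrarily well without teams \cite{GVY97}, and our methods do not address it.

\begin{thebibliography}{99}

\bibitem{Anstee87}
R.~P. Anstee.
A polynomial algorithm for $b$-matchings: an alternative approach.
\emph{Information Processing Letters}, 24:153--157, 1987.

\bibitem{BCN21}
J.~E. Bonin, C.~Chun, and S.~D. Noble.
Delta-matroids as subsystems of sequences of Higgs lifts.
\emph{Advances in Applied Mathematics}, 126, 2021.

\bibitem{Bouchet89}
A.~Bouchet.
Maps and $\Delta$-matroids.
\emph{Discrete Mathematics}, 78:59--71, 1989.

\bibitem{BC95}
A.~Bouchet and W.~H. Cunningham.
Delta-matroids, jump systems, and bisubmodular polyhedra.
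\emph{SIAM Journal on Discrete Mathematics}, 8(1):17--32, 1995.

\bibitem{Cornuejols88}
G.~Cornu\'ejols.
General factors of graphs.
\emph{Journal of Combinatorial Theory, Series B}, 45:185--198, 1988.

\bibitem{CHP82}
G.~Cornu\'ejols, D.~Hartvigsen, and W.~Pulleyblank.
Packing subgraphs in a graph.
\emph{Operations Research Letters}, 1:139--143, 1982.

\bibitem{DF03}
V.~Dalmau and D.~K. Ford.
Generalized satisfiability with limited occurrences per variable: a study through delta-matroid
parity.
In \emph{Mathematical Foundations of Computer Science (MFCS)}, 2003.

\bibitem{Edmonds65}
J.~Edmonds.
Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{EKSZ19}
Y.~Emek, S.~Kutten, M.~Shalom, and S.~Zaks.
Hierarchical $b$-matching.
arXiv:1904.10210, 2019.

\bibitem{Feder01}
T.~Feder.
Fanout limitations on constraint systems.
\emph{Theoretical Computer Science}, 255:281--293, 2001.

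\bibitem{FF06}
T.~Feder and D.~Ford.
Classification of bipartite Boolean constraint satisfaction through delta-matroid intersection.
\emph{SIAM Journal on Discrete Mathematics}, 20(2):372--394, 2006.

\bibitem{GVY97}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis.
Primal-dual approximation algorithms for integral flow and multicut in trees.
\emph{Algorithmica}, 18:3--20, 1997.

\bibitem{GIM03}
J.~F. Geelen, S.~Iwata, and K.~Murota.
The linear delta-matroid parity problem.
\emph{Journal of Combinatorial Theory, Series B}, 88:377--398, 2003.

\bibitem{IKT23}
Y.~Iwamasa, Y.~Kobayashi, and K.~Takazawa.
Finding a maximum restricted $t$-matching via Boolean edge-CSP.
arXiv:2310.20245, 2023.

\bibitem{KKR}
A.~Kazda, V.~Kolmogorov, and M.~Rol\'inek.
Even delta-matroids and the complexity of planar Boolean CSPs.
\emph{ACM Transactions on Algorithms}, 15(2), 2019.
Statements are numbered as in arXiv:1602.03124.

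\bibitem{Lovasz97}
L.~Lov\'asz.
The membership problem in jump systems.
\emph{Journal of Combinatorial Theory, Series B}, 70:45--66, 1997.

\bibitem{Madarasi21}
P.~Madarasi.
The simultaneous assignment problem.
arXiv:2105.09439, 2021.

\bibitem{Schaefer78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\end{thebibliography}
\end{document}
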